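\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\WW}{\mathbb W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}

\title{A Necessary and Sufficient Condition for Online Inference\\ with Stochastic Gradient Descent via Random Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the random scaling Wald statistic of Lee, Liao, Seo and Shin has its tabulated pivotal limit. For stochastic gradient descent (SGD) with i.i.d.\ data, the limit holds for all linear hypotheses if and only if the gradient at the optimum lies in the generalized domain of attraction of the normal law. No moment of this gradient is assumed beyond what convergence of the algorithm already forces. The condition admits infinite variance, as well as different convergence rates in different directions. The proof of necessity rests on two facts. Jumps in a limit of the partial sums make the law of the squared t-statistic non-smooth at the point 12. In any dimension, rare jumps lower the probability that the Wald statistic is near zero.
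\end{abstract}

\section{Introduction}

Let $\beta^*\in\R^d$ minimize a population objective $Q$ with gradient $\nabla Q(\beta)=\E\nabla q(\beta,Y)$. From observations $Y_1,Y_2,\dots$ and a starting value $\beta_0$, SGD computes
\[
\beta_t=\beta_{t-1}-\gamma_t\nabla q(\beta_{t-1},Y_t),\qquad \gamma_t=\gamma_0t^{-a},\quad \gamma_0>0,\quad \tfrac12<a<1,
\]
and reports the average $\bar\beta_n=n^{-1}\sum_{t\le n}\beta_t$. Lee, Liao, Seo and Shin (2022) studentize this average with
\[
\widehat V_n=\frac1{n^2}\sum_{s=1}^n\Big\{\sum_{t=1}^s(\beta_t-\bar\beta_n)\Big\}\Big\{\sum_{t=1}^s(\beta_t-\bar\beta_n)\Big\}',
\]
which can be updated online. For an $\ell\times d$ matrix $R$ of rank $\ell$, their main theorem states that
\begin{equation}\label{limit}
T_n(R):=n(\bar\beta_n-\beta^*)'R'(R\widehat V_nR')^{-1}R(\bar\beta_n-\beta^*)\Rightarrow F_\ell .
\end{equation}
Here $F_\ell$ is the law of $W(1)'(\int_0^1\bar W\bar W')^{-1}W(1)$, where $W$ is a standard Wiener process in $\R^\ell$ and $\bar W(r)=W(r)-rW(1)$. Their proof uses a mixing condition and gradient moments of order $2/(1-a)>4$. Later work lowered the order to any $p>2$.

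Since $T_n(R)$ involves neither a variance nor a convergence rate, it is natural to ask what \eqref{limit} really requires. We answer this question for i.i.d.\ data. Theorem~\ref{main} shows that \eqref{limit} holds for all $R$ if and only if the sums of $\nabla q(\beta^*,Y_t)$ are asymptotically normal after some matrix normalization. The convergence is then uniform in $R$. Theorem~\ref{single} gives the corresponding criteria for the t-statistics and for a single hypothesis.

The main work is the proof of necessity. We must exclude stable limits, and also laws whose tails alternate between heavy and light, so that their normalized sums have no limit at all. No symmetry or regular variation is assumed.

\paragraph{Related work on SGD}
The central limit theorem for $\bar\beta_n$, and the linearization that we adapt, are due to Polyak and Juditsky (1992). Li, Liang, Chang and Zhang (2022) and Li, Liang and Zhang (2023) justify random scaling under $p>2$ moments, for local SGD and for Markovian data respectively. Li, Liang and Zhang (2026) give rates in the functional central limit theorem, also for $p>2$. With infinite variance, Wang et al.\ (2021) obtain stable limits for $\bar\beta_n$, and Blanchet, Glynn and Yang (2026) develop inference based on such limits. We know of no earlier necessary condition for \eqref{limit}. Several of these papers, like Lee et al.\ (2022), allow dependent noise; our characterization concerns i.i.d.\ data.

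\paragraph{Related work on self-normalization}
The normalizer goes back to Kiefer, Vogelsang and Bunzel (2000). Our theorem is modelled on that of Gin\'e, G\"otze and Mason (1997): Student's statistic is asymptotically standard normal exactly for centered laws attracted to the normal. Gin\'e and G\"otze (2004) prove a multivariate version for symmetric laws, and Chistyakov and G\"otze (2004) treat other scalar limits. Those proofs use the fact that Student's normalizer is a sum of i.i.d.\ terms. The matrix $\widehat V_n$ is not such a sum, and it depends on the order of the data. Our use of a singularity is suggested by Logan, Mallows, Rice and Shepp (1973), who found singularities at $\pm1$ in the limit densities of self-normalized sums with stable tails.

\paragraph{Notation}
A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ an operator or Hilbert space norm, and $\Rightarrow$ weak convergence. The positive constants $c,C$ may change from line to line. A random vector is \emph{full} if it is not concentrated on a hyperplane. We write $X\in L^{2-}$ if $\E|X|^p<\infty$ for all $0<p<2$. Finally, $\Delta_t=\beta_t-\beta^*$.

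\section{Online Inference}

We first state the characterization and derive it from three auxiliary results. These are proved in Sections~\ref{s:lin}--\ref{s:loc}. We then apply the theorem to linear regression.

\subsection{Characterization of the pivotal limit for online SGD}

Put $\xi=-\nabla q(\beta^*,Y)$, $\xi_t=-\nabla q(\beta^*,Y_t)$ and $\zeta(\beta,Y)=\nabla Q(\beta)-\nabla q(\beta,Y)-\xi$.

\begin{asm}\label{A}
\begin{itemize}
\item[(i)] The $Y_t$ are i.i.d.\ copies of $Y$, and $\xi$ is full with mean zero.
\item[(ii)] For a positive definite $H$, $|\nabla Q(\beta)-H(\beta-\beta^*)|\le C|\beta-\beta^*|^2$ near $\beta^*$.
\item[(iii)] $\E|\zeta(\beta,Y)|^2\to0$ as $\beta\to\beta^*$.
\item[(iv)] $\beta_t\to\beta^*$ almost surely.
\end{itemize}
\end{asm}

Parts (ii) and (iii) are the usual local conditions, and they do not restrict the tails of $\xi$. Part (iv) forces $\E|\xi|^{1/a}<\infty$, by Lemma~\ref{lin}. For convex problems with linear growth it is equivalent to that condition, by Lemma~\ref{conv}.

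A centered full vector $X$ belongs to the \emph{generalized domain of attraction of the normal law}, written $X\in\mathrm{GDAN}$, if its i.i.d.\ copies satisfy $A_n\sum_{t\le n}X_t\Rightarrow\mathcal N(0,I)$ for some square matrices $A_n$. By Hahn and Klass (1980), this is equivalent to
\[
\lim_{x\to\infty}\ \sup_{|v|=1}\ \frac{x^2\,\PP(|v'X|>x)}{\E\min\{(v'X)^2,x^2\}}=0 .
\]
For scalar $X$ it says that $\E X^21\{|X|\le x\}$ is slowly varying, which implies $X\in L^{2-}$ (Feller, 1971, Section XVII.5).

\begin{thm}\label{main}
Under Assumption~\ref{A}, the following are equivalent.
\begin{itemize}
\item[(a)] $\xi\in\mathrm{GDAN}$.
\item[(b)] \eqref{limit} holds for every $\ell\le d$ and every $R$ of rank $\ell$.
\item[(c)] \eqref{limit} holds for $R=I_d$ and for each row of $I_d$.
\end{itemize}
In that case $\sup_{R}\sup_x|\PP(T_n(R)\le x)-F_\ell([0,x])|\to0$ for each $\ell$, the supremum being over all $\ell\times d$ matrices of rank $\ell$.
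\end{thm}

We work in the Hilbert space $\HH=\R^\ell\times L^2([0,1],\R^\ell)$, with $\ell$ given by the context. For $\omega=(z,y)\in\HH$ set
\[
V(\omega)=\int_0^1yy',\qquad T(\omega)=z'V(\omega)^{-1}z,
\]
with $T=\infty$ when $V$ is singular. Then $T(A\omega)=T(\omega)$ for every invertible matrix $A$. A path $P$ on $[0,1]$ defines $[P]=(P(1),\,r\mapsto P(r)-rP(1))$. Put $\WW=[W]$, and let $e_u=[1_{[u,1]}]$ represent a unit jump at time $u$. Direct integration gives
\begin{equation}\label{jump}
V(e_u)=\tfrac1{12}+(u-\tfrac12)^2,\qquad \int_0^1e_u\,du=(1,0).
\end{equation}
The discrete analogue is $e_{k,n}=(1,\,r\mapsto1\{r\ge k/n\}-\lfloor nr\rfloor/n)$. For a sequence $x=(x_t)$ write $\Sigma_nx=\sum_{k\le n}x_ke_{k,n}$. With this notation $T_n(R)=T(R\Sigma_n\Delta)$.

We use the following classical theorem (Kallenberg, 2002, Chapter 15 and Theorem 16.14).
\begin{itemize}
\item[(S)] For each $k$ let $X^k_1,X^k_2,\dots$ be i.i.d. Suppose that $n_k\to\infty$ and that $\sum_{i\le n_k}X_i^k$ converges in law. Then $\sum_{i\le n_k\cdot}X^k_i$ converges in the Skorokhod space to a L\'evy process $L$. Its L\'evy measure is the vague limit of $n_k\PP(X^k_1\in\cdot)$ off the origin.
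\end{itemize}
In particular, $\Sigma_{\lfloor tn_k\rfloor}X^k\Rightarrow[L(t\,\cdot)]$ in $\HH$ for every $t>0$.

The first auxiliary result replaces SGD by a random walk. Define $b_n>0$ by
\[
n\,\E\min\{|\xi|^2/b_n^2,\ |\xi|/b_n\}=1 .
\]

\begin{lem}\label{lin}
Under Assumption~\ref{A}, $\E|\xi|^{1/a}<\infty$ and $\|\Sigma_n\Delta-H^{-1}\Sigma_n\xi\|=o_p(b_n)$. If $\xi\in L^{2-}$, this norm is $o_p(\sqrt n)$.
\end{lem}

The second excludes heavy tails. The number 12 in it is the maximum of $T(e_u)$, by \eqref{jump}.

\begin{prop}\label{levy}
Let $F$ be a probability law on $[0,\infty)$ with a $C^\infty$ density near $12$. Let $L$ be a real L\'evy process and $L_t=[L(t\,\cdot)]$. Suppose that
\begin{equation}\label{dom}
\PP\{L_t\ne0,\ T(L_t)\in\mathcal B\}\le F(\mathcal B)\quad\text{for all $t>0$ and all Borel $\mathcal B\subset[0,\infty]$.}
\end{equation}
Then $L$ has no jumps.
\end{prop}

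The third settles the remaining cases, in any dimension.

\begin{prop}\label{loc}
Let $X\in L^{2-}$ be centered and full in $\R^\ell$, with i.i.d.\ copies $X_t$. If $\omega_n=\Sigma_nX+o_p(\sqrt n)$ and $T(\omega_n)\Rightarrow F_\ell$, then $X\in\mathrm{GDAN}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $S_n=\sum_{t\le n}\xi_t$, and suppose that $A_nS_n\Rightarrow\mathcal N(0,I)$. Then $A_n$ is eventually invertible. Also $\|A_n\|=O(n^{-1/2})$. Otherwise there would be unit vectors $u_n$ with $u_n'S_n/\sqrt n\to0$ in probability along a subsequence. That is impossible, because fullness gives $|\E e^{iu'\xi}|\le1-c|u|^2$ for small $u$.

For $v\ne0$ we have $v'S_n/|(A_n')^{-1}v|\Rightarrow\mathcal N(0,1)$, so $\xi\in L^{2-}$. Lemma~\ref{lin} and (S) now give $A_nH\Sigma_n\Delta\Rightarrow\WW$. For any sequence $R_n$ of rank $\ell$, write $R_nH^{-1}A_n^{-1}=B_nO_n$, where $B_n$ is invertible and $O_n$ has orthonormal rows. Then $T_n(R_n)=T(O_nA_nH\Sigma_n\Delta)$. Along any subsequence on which $O_n$ converges, this tends in law to the continuous law $F_\ell$. Thus (a) implies (b), uniformly in $R$. Clearly (b) implies (c).

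Assume (c). We first use only the rows of $I_d$, and show that $\xi\in L^{2-}$. Put $\pi(x)=\PP(|\xi|>x)$ and $\pi_2(x)=\E\min(|\xi|^2,x^2)=\int_0^x2y\pi(y)\,dy$. If $x^2\pi(x)/\pi_2(x)\to0$, then $\log\pi_2(x)=o(\log x)$, and so $\xi\in L^{2-}$. Suppose instead that $x_k^2\pi(x_k)\ge c\pi_2(x_k)$ for some $x_k\to\infty$.

Let $p=1/a\in(1,2)$. By Lemma~\ref{lin}, $y^p\pi(y)$ is bounded. Choose $y_k\ge x_k$ at which it is at least half of its supremum over $[x_k,\infty)$, and put $n_k=\lceil1/\pi(y_k)\rceil$. Then
\begin{equation}\label{peak}
n_k\pi(y_k)\ge1,\qquad n_k\pi(sy_k)\le4s^{-p}\quad(s\ge x_k/y_k).
\end{equation}
In particular $n_k\pi_2(x_k)/y_k^2\le C(x_k/y_k)^{2-p}\le C$. Integrating \eqref{peak} then gives
\[
n_k\E\min\{|\xi|^2/y_k^2,\ |\xi|/y_k\}\le C .
\]
Hence $S_{n_k}/y_k$ is bounded in $L^1$, and $b_{\lfloor tn_k\rfloor}=O(y_k)$ for each $t>0$. By (S) and Lemma~\ref{lin}, there is a L\'evy process $L^*$ such that, along a subsequence,
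\[
y_k^{-1}\Sigma_{\lfloor tn_k\rfloor}\Delta\Rightarrow H^{-1}[L^*(t\,\cdot)]\qquad\text{for all }t>0 .
\]
By \eqref{peak}, its L\'evy measure gives mass at least $1/2$ to $\{1\le|x|\le8\}$. So some coordinate $L$ of $H^{-1}L^*$ has jumps.

When $\ell=1$, $T$ is continuous from $\HH\setminus\{0\}$ to $[0,\infty]$. For continuous $g\ge0$ on $[0,\infty]$, the function $g(T)1\{\omega\ne0\}$ is therefore lower semicontinuous. The portmanteau theorem gives \eqref{dom} with $F=F_1$. Now $F_1([0,x])=\E\{2\Phi(\sqrt{xV(\WW)})-1\}$, with $\Phi$ the standard normal distribution function, and this is $C^\infty$ on $(0,\infty)$. We have contradicted Proposition~\ref{levy}.

Thus $\xi\in L^{2-}$. Lemma~\ref{lin} and Proposition~\ref{loc}, applied to $\omega_n=\Sigma_n\Delta$, give $H^{-1}\xi\in\mathrm{GDAN}$, which is equivalent to (a).
\end{proof}

The same arguments cover the t-statistics $\sqrt n(\bar\beta_{n,j}-\beta_j^*)/\widehat V_{n,jj}^{1/2}$, from which confidence intervals are built.

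\begin{thm}\label{single}
Let Assumption~\ref{A} hold.
\begin{itemize}
\item[(i)] The $d$ t-statistics all converge in law to $W_1(1)/(\int_0^1\bar W_1^2)^{1/2}$ if and only if each coordinate of $H^{-1}\xi$ has a slowly varying truncated second moment.
\item[(ii)] If $\xi\in L^{2-}$, then \eqref{limit} holds for a given $R$ if and only if $RH^{-1}\xi\in\mathrm{GDAN}$.
\end{itemize}
\end{thm}

\begin{proof}
In (ii), Lemma~\ref{lin} gives $R\Sigma_n\Delta=\Sigma_nX+o_p(\sqrt n)$ with $X=RH^{-1}\xi$. Necessity is Proposition~\ref{loc}. If $X\in\mathrm{GDAN}$, then as above its normalizing matrices satisfy $\|A_n\|=O(n^{-1/2})$ and $A_nR\Sigma_n\Delta\Rightarrow\WW$. This gives \eqref{limit}, and for $\ell=1$ it also gives the signed limit. Each of the two conditions in (i) implies $\xi\in L^{2-}$; for the first, this was shown in the preceding proof. So (i) follows by applying the argument for (ii) to each row of $I_d$.
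\end{proof}

We do not determine whether \eqref{limit} for $R=I_d$ alone forces $\xi\in L^{2-}$ when $d\ge2$. Nor do we determine the sign of the size distortion when \eqref{limit} fails.

\subsection{Linearization without second moments}\label{s:lin}

\begin{proof}[Proof of Lemma~\ref{lin}]
Fix a small $\varepsilon>0$ and put $\zeta_t=\zeta(\beta_{t-1},Y_t)1\{|\Delta_{t-1}|\le\varepsilon\}$. These are martingale differences, and $\E|\zeta_t|^2\to0$ by (iii) and (iv). Hence $\max_{k\le n}|\sum_{t\le k}\zeta_t|=o_p(\sqrt n)$, and $\gamma_t\zeta_t\to0$ almost surely. Since $\beta_t-\beta_{t-1}\to0$, also $\gamma_t\xi_t\to0$ almost surely. The second Borel--Cantelli lemma gives $\E|\xi|^{1/a}<\infty$, and dominated convergence gives $\gamma_nb_n\to0$. The definition of $b_n$ shows that $b_n^2/n$ is nondecreasing. Thus $\sqrt n=O(b_n)$ and $b_t\le b_n\sqrt{t/n}$ for $t\le n$.

Let $\xi_t^{(1)}$ be $\xi_t1\{|\xi_t|\le x_t\}$ minus its mean, and let $\xi_t^{(2)}=\xi_t-\xi_t^{(1)}$. We use two choices of $x_t$. In both, $\E|\xi_t^{(1)}|^2\le v_t$ and $\E|\xi_t^{(2)}|\le w_t/t$.
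\begin{itemize}
\item[A.] In general, take $x_t=b_t$, $v_t=b_t^2/t$ and $w_t=2b_t$.
\item[B.] If $\xi\in L^{2-}$, take $x_t=t$ and $v_t=w_t=Ct^\delta$, with $\delta>0$ as small as we wish.
\end{itemize}
In both cases $v_t$ and $w_t$ are nondecreasing, and $\sum_{t\le n}w_t/t\le Cw_n$.

Put $u_t^{(1)}=\xi^{(1)}_t+\zeta_t$ and $u_t^{(2)}=\xi_t^{(2)}$. Define $\Delta_t^{(j)}=(I-\gamma_tH)\Delta^{(j)}_{t-1}+\gamma_tu_t^{(j)}$ with $\Delta_0^{(j)}=0$. The standard bound $\|\prod_{i=s+1}^t(I-\gamma_iH)\|\le C\exp(-c\sum_{i=s+1}^t\gamma_i)$ gives
\[
\E|\Delta_t^{(1)}|^2\le C\gamma_tv_t,\qquad \E|\Delta_t^{(2)}|\le Cw_t/t .
\]
Summation by parts shows that $D_k^{(j)}=\sum_{t\le k}(\Delta_t^{(j)}-H^{-1}u_t^{(j)})$ satisfies
\[
|D_k^{(j)}|\le Ck^a|\Delta_k^{(j)}|+C\sum_{t\le k}t^{a-1}|\Delta_t^{(j)}| .
\]
So $\max_{k\le n}\E|D_k^{(1)}|^2\le Cn^av_n$, which is $o(b_n^2)$ in case A and $o(n)$ in case B. From the definition, $\max_{k\le n}|D_k^{(2)}|=O_p(w_n)$, which suffices in case B. In case A we also have $\max_{k\le n}\E|D_k^{(2)}|\le Cn^{a-1}b_n$, because $a>1/2$. The two bounds together give $|D_n^{(2)}|^2+n^{-1}\sum_{k\le n}|D_k^{(2)}|^2=o_p(b_n^2)$.

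It remains to treat $\Delta_t^{(3)}=\Delta_t-\Delta_t^{(1)}-\Delta_t^{(2)}$. Almost surely, for all large $t$,
\[
|\Delta_t^{(3)}|\le(1-c\gamma_t)|\Delta_{t-1}^{(3)}|+C\gamma_t|\Delta_{t-1}|^2,\qquad
|\Delta_t|^2\le4|\Delta_t^{(1)}|^2+2|\Delta_t|\big(|\Delta_t^{(2)}|+|\Delta_t^{(3)}|\big).
\]
Divide the first inequality by $\gamma_t$ and sum. Since $\gamma_t^{-1}-\gamma_{t-1}^{-1}\to0$ and $\Delta_t\to0$, we get, almost surely,
\[
\sum_{t\le n}|\Delta_t^{(3)}|\le O(1)+C\sum_{t\le n}|\Delta_t^{(1)}|^2+C\sum_{t\le n}|\Delta_t||\Delta_t^{(2)}| .
\]
The last sum is $o_p(w_n)$. The other sum on the right has mean at most $C\sum_{t\le n}\gamma_tv_t$. This is $o(b_n)$ in case A, since $\gamma_tb_t\to0$, and $O(n^{1-a+\delta})=o(\sqrt n)$ in case B.
\end{proof}

In case B, the exponent 2 in Assumption~\ref{A}(ii) may be lowered to any $1+\lambda\in(1/a,2]$. One uses $|\Delta_t|^{1+\lambda}\le4|\Delta_t^{(1)}|^{1+\lambda}+2|\Delta_t|^\lambda(|\Delta^{(2)}_t|+|\Delta^{(3)}_t|)$ and $\sum_{t\le n}(\gamma_tv_t)^{(1+\lambda)/2}=o(\sqrt n)$. The implication from (a) to (b), and Theorem~\ref{single}(ii), therefore hold under this weaker smoothness condition.

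\subsection{Jumps and the singularity at 12}\label{s:levy}

We test the law of $\Theta=1/T=V/z^2$ against a function that oscillates at a high frequency $M$ near $1/12$. A smooth law gives a negligible answer. We show that the paths with one dominant jump give a contribution of polynomial size, and that the other paths cannot cancel it.

\begin{proof}[Proof of Proposition~\ref{levy}]
Write $\E e^{i\theta L(t)}=e^{-t\psi(\theta)}$, with Gaussian variance $\sigma^2$ and L\'evy measure $\nu$. Suppose that $\nu\ne0$. Following Pruitt (1981), put
\[
\bar\nu(x)=\nu(|y|>x),\qquad K(x)=x^{-2}\Big(\sigma^2+\int_{|y|\le x}y^2\nu(dy)\Big),\qquad h=\bar\nu+K .
\]
Then $x^2h(x)=\sigma^2+\int_0^x2y\bar\nu(y)\,dy>0$. Let $m(x)$ be the mean of $L(1)$ after the jumps larger than $x$ in modulus are removed.

\emph{Step 1: regularity at all scales.} Fix $x$ and take $t=1/(2h(x))$. With probability at least $7/8$, the process without its jumps above $x$ stays within $2x$ of the line $s\mapsto sm(x)$ on $[0,t]$. Independently, with probability at least $e^{-1/2}$, there is no such jump. On both events, $L_t$ has $|z|\ge t|m(x)|-2x$ and $V\le16x^2$. Since $F$ is tight, \eqref{dom} gives
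\begin{equation}\label{drift}
|m(x)|\le Cxh(x).
\end{equation}
Let $k$ be large. Replace the second event by the event that there is exactly one jump above $x$, that it exceeds $kx$, and that it occurs within $tk^{-1/2}$ of time $t/2$. The intersection has probability at least $ct\bar\nu(kx)k^{-1/2}$. On it, $|T(L_t)-12|\le C/k$ by \eqref{jump} and \eqref{drift}. As $F$ has a bounded density near 12, we obtain $\bar\nu(kx)\le Ck^{-1/2}h(x)$. For bounded $k\ge1$ this is trivial. The integral formula for $h$ now gives
\begin{equation}\label{scale}
k^{-2}h(x)\le h(kx)\le Ck^{-1/2}h(x)\qquad(x>0,\ k\ge1).
\end{equation}
For a fixed large $k$ we have $2h(kx)\le h(x)\le k^2K(kx)+\bar\nu(kx)$, so $K\ge ch$. With $x=1/|\theta|$, the L\'evy--Khintchine formula gives $\operatorname{Re}\psi(\theta)\ge K(x)/3$ and $|\psi(\theta)|\le|m(x)|/x+2h(x)$. Hence
\begin{equation}\label{sector}
c\,h(1/|\theta|)\le\operatorname{Re}\psi(\theta)\le|\psi(\theta)|\le C\,h(1/|\theta|).
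\end{equation}
The function $h$ is continuous and decreases strictly from $\infty$ to $0$. Define $\sigma_t$ by $th(\sigma_t)=1$, and set $\Lambda(r)=L(tr)/\sigma_t$. By \eqref{scale} and \eqref{sector}, $\Lambda(1)$ has a density bounded uniformly in $t$. In particular $L_t\neq0$ almost surely, so $T([\Lambda])$ has law $F$. All constants below are uniform in $t$.

Fix a nonzero smooth $\phi\ge0$ supported in $[1,2]$, and let $g(y)=\int e^{isy}\phi(s)\,ds$. This is a Schwartz function whose moments all vanish. Write $g_M=g(M(\Theta-\frac1{12}))$, evaluated at $[\Lambda]$. The smoothness of $F$ gives
\begin{equation}\label{small}
\E g_M=O(M^{-5})\qquad(M\to\infty).
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Put $B=M^{0.99}$ and $z=\Lambda(1)$. We evaluate $\E g_M$ again, by splitting it with $\chi(z/B)$.

\emph{Step 2: $\E g_M\chi(z/B)=O(M^{-5})$.} At a cost $O(M^{-5})$, we may insert a smooth factor $\chi_1(\Theta)$ that is supported in $[\frac1{24},\frac16]$ and equals 1 near $\frac1{12}$. The event $|z|\le2M^{-5}$ has probability $O(M^{-5})$. Split the rest of $\chi(z/B)$ into $O(\log M)$ dyadic pieces. It then suffices to prove
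\begin{equation}\label{osc}
\E\big\{(\alpha e^{isM\Theta})([\Lambda]/z_0)\big\}=O(M^{-6})\qquad(0<z_0\le B,\ 1\le s\le2),
\end{equation}
where $\alpha=\chi_1(\Theta)\{\chi(z)-\chi(2z)\}$ is a fixed smooth function on $\HH$. Its support is bounded and lies in $\{|z|\ge1/2\}$.

Let $\delta=c_0/M$, with $c_0$ a small constant. The Gaussian part of $\Lambda/z_0$, together with its jumps of modulus at most $\delta$, has variance $\delta^2tK(\sigma_tz_0\delta)\ge c\delta^2M^{0.005}$ at time 1. By taking equal fractions of these characteristics, we can write $[\Lambda]/z_0=\omega+\Xi$ in law, where $\Xi=\sum_{j=1}^{13}[\Xi_j]$ and $\omega,\Xi_1,\dots,\Xi_{13}$ are independent. Each $\Xi_j$ is a centered L\'evy process with jumps bounded by $\delta$ and variance $\delta^2\log^2M$. The Rosenthal and Doob inequalities give $\E\|\Xi\|^k\le C_k(M^{-1}\log M)^k$ for all $k$.

Condition on $\omega$. If $\omega$ is farther than $M^{-1/2}$ from the support of $\alpha$, Markov's inequality gives the bound. Otherwise, factor out $\exp\{isM(\Theta(\omega)+D\Theta(\omega)\Xi)\}$. The remaining factor is a bounded function of $\Xi$, and its $j$th derivative is $O(M^{j/2})$ on $\{\|\Xi\|\le M^{-1/2}\}$. It therefore differs everywhere from its Taylor polynomial of degree 12 by at most $C(M^{1/2}\|\Xi\|)^{13}$. This error has mean $O(M^{-6})$.

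Expand the polynomial multilinearly in the $[\Xi_j]$. Each term omits some $\Xi_j$, so its expectation is $O(1)$ times
\[
\E\exp\Big(isM\int_0^1\kappa\,d\Xi_j\Big),\qquad\kappa(u)=D\Theta(\omega)e_u .
\]
Here $|\kappa|\le C$. By \eqref{jump}, $\int\kappa=-2\Theta/z$ evaluated at $\omega$, which is bounded away from zero. Choose $c_0$ so that $sM\delta|\kappa|\le1$. The displayed expectation then has modulus at most $\exp(-\frac13c_0^2\log^2M\int\kappa^2)$. This proves \eqref{osc}.

\emph{Step 3: paths with two or more large jumps.} Write $\Lambda=\Lambda^0+\sum_{i\le N}J_i1_{[U_i,1]}$, where the $J_i$ are the jumps exceeding $M^{1/8}$ in modulus and the $U_i$ are independent uniform times. By \eqref{drift} and \eqref{scale}, $\E N\le CM^{-1/16}$ and $\E\sup|\Lambda^0|^k\le C_kM^{k/8}$. At a cost $O(M^{-5})$, we therefore restrict to
\[
\sup|\Lambda^0|\le M^{1/6},\qquad N\le80 .
\]
If $1-\chi(z/B)\ne0$, then $|z|\ge B$. In that case $N\ge1$, and a largest jump $J$ satisfies $|J|>|z|/100$. Put $\rho_t=t\bar\nu(\sigma_tB/100)$. The probability that $N\ge2$ and some jump exceeds $B/100$ is at most $\rho_t\E N$.

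Condition on everything except the time $u$ of the jump $J$, and let $P$ be the path without this jump. The endpoint $z$ does not depend on $u$. The function $\Theta$ is Lipschitz in $u$, with
\[
\frac{d\Theta}{du}=\frac{2J}z\Big(u-\frac{J/2+P(u)}z\Big)\quad\text{almost everywhere}.
\]
The other large jumps cut $[0,1]$ into at most 80 intervals. On each of them, $P/z$ is within $M^{-1/2}$ of a constant. After deleting a subinterval of length at most $4M^{-1/2}$, we are left with at most two pieces, on which $\Theta$ is monotone with $|d\Theta/du|\ge cM^{-1/2}$. Since $g$ is bounded and integrable, $\int_0^1|g_M|\,du\le CM^{-1/2}$. So the paths with $N\ge2$ contribute $O(M^{-1/2-1/16}\rho_t)$.

\emph{Step 4: paths with one large jump.} Now $N=1$, and only $|J|\ge B/2$ matters, so that $\sup|\Lambda^0/J|\le M^{-4/5}$. By scale invariance and \eqref{jump},
\[
\Theta-\tfrac1{12}=(u-\tfrac12)^2+J^{-1}D\Theta(e_u)[\Lambda^0]+O(M^{-8/5}).
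\]
The map $u\mapsto D\Theta(e_u)[\Lambda^0]$ has Lipschitz constant at most $C\sup|\Lambda^0|$. Put $\kappa_0(r)=D\Theta(e_{1/2})e_r$ and $y=MJ^{-1}\int\kappa_0\,d\Lambda^0=O(M^{1/5})$. For $|u-\frac12|\le M^{-1/3}$,
\[
M(\Theta-\tfrac1{12})=M(u-\tfrac12)^2+y+O(M^{-2/15}).
\]
For the other $u$, both $M(\Theta-\frac1{12})$ and $M(u-\frac12)^2+y$ exceed $M^{1/3}/2$, and $g$ is negligible there. Since $\sup_y\int(1+|v^2+y|)^{-2}dv<\infty$, it follows that $\int_0^1g_M\,du=M^{-1/2}\{G(y)+O(M^{-2/15})\}$. Here, by Fresnel's integral,
\[
G(y)=\int_\R g(v^2+y)\,dv=\sqrt\pi e^{i\pi/4}\int e^{isy}s^{-1/2}\phi(s)\,ds .
\]
On $\{N=1\}$, the jump $J$ is distributed as $e^{-\E N}$ times the L\'evy measure of $\Lambda$ above $M^{1/8}$, independently of $\Lambda^0$. Replace $e^{-\E N}$ by 1 and $\chi(z/B)$ by $\chi(J/B)$. Also replace the restricted law of $\Lambda^0$ by the law of $\Lambda$. As $G$ is bounded, each replacement changes the integrand by $O(M^{-1/16})$.

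Let $\Psi(\theta)=\int_0^1\psi(\theta\kappa_0(r))\,dr$. Return to the original units of $J$, and combine Steps 2--4 with \eqref{small}. Uniformly in $t>0$, we obtain
\begin{equation}\label{key}
t\iint\Big\{1-\chi\Big(\frac J{\sigma_tB}\Big)\Big\}e^{-t\Psi(sM/J)}\frac{\phi(s)}{\sqrt s}\,ds\,\nu(dJ)=O(M^{-1/16}\rho_t+M^{-9/2}).
\end{equation}

\emph{Step 5: averaging over $t$ prevents cancellation.} The function $\kappa_0$ is bounded and has integral $-1/6$. So \eqref{sector} also holds for $\Psi$, by \eqref{scale}. In particular $|\arg(1+\Psi)|\le\vartheta$ for some $\vartheta<\pi/2$. Choose $\tau\in(0,1)$ with $(1+\tau)\vartheta<\pi/2$, and put
\[
h_J=h(|J|/M),\qquad I_M=\int(1+h_J)^{-1-\tau}\nu(dJ).
\]
Since $h_J\ge\nu(|y|\ge|J|)$, we have $I_M\le1/\tau$. Since $\nu\ne0$, \eqref{scale} gives $I_M\ge cM^{-4}$.

Multiply \eqref{key} by $t^{\tau-1}e^{-t}$ and integrate over $t>0$. Fubini's theorem applies because $I_M<\infty$. The cutoff $\chi$ is nonzero only if $\sigma_t>|J|/(2B)$, and this implies $th_J\ge cM^{0.005}$. Uniformly in $J$ and $s$, the integral in $t$ on the left is therefore
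\[
\Gamma(1+\tau)\{1+\Psi(sM/J)\}^{-1-\tau}+o\big((1+h_J)^{-1-\tau}\big).
\]
By the choice of $\tau$, its real part is at least $c(1+h_J)^{-1-\tau}$. On the right, \eqref{scale} gives
\[
\int_0^\infty t^{\tau-1}e^{-t}\rho_t\,dt\le C\int\{1+h(100|J|/B)\}^{-1-\tau}\nu(dJ)\le CM^{0.04}I_M .
\]
Thus $cI_M\le CM^{0.04-1/16}I_M+CM^{-9/2}$. For large $M$ this contradicts $I_M\ge cM^{-4}$.
\end{proof}

\subsection{Rare jumps and small values of the Wald statistic}\label{s:loc}

We begin with a Gaussian computation. For $f:\HH\to\R$, let $\|f\|_j$ be the sum of the supremum norms of $f,Df,\dots,D^jf$, and put $\bar f(\omega)=\E f(\WW+\omega)$. We identify $\mu\in\R^\ell$ with $(\mu,0)\in\HH$. Let $U$ be uniform on $[0,1]$ and independent of everything else.

For every $k$,
\begin{equation}\label{neg}
\sup_{\omega\in\HH}\E\{\tr V(\WW+\omega)^{-1}\}^k<\infty .
\end{equation}
Indeed, $\{(V^{-1})_{ii}\}^{-1/2}$ is the $L^2$ distance from the $i$th coordinate of $y$ to the span of the others. Condition on the others and project onto the first $N$ sine functions. The projected coordinate is a nondegenerate Gaussian vector. So the distance is below $s$ with probability at most $C_Ns^{N-\ell+1}$, and $N$ is arbitrary.

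For $\theta,M>0$, put $f_\theta=e^{-T/(2\theta)}$ and $\chi_M=\chi(\tr V^{-1}/M)$, with $\chi$ as in Section~\ref{s:levy}. The $j$th derivatives of both functions at $\omega$ are at most $C_{j,\theta}(\tr V^{-1})^{j/2}$. To see this, multiply the argument by the fixed matrix $V(\omega)^{-1/2}$, which reduces the computation to a point where $V=I$. For fixed $\theta$ and $M\ge1$, it follows from this and \eqref{neg} that $\|\bar f_\theta\|_4<\infty$ and
\begin{equation}\label{cut}
\|f_\theta\chi_M\|_6+\|\chi_M\|_6\le CM^3,\qquad\|\bar f_\theta-\overline{f_\theta\chi_M}\|_4+\|1-\bar\chi_M\|_4\le CM^{-5}.
\end{equation}
Since $W(1)$ is independent of $\bar W$, we can integrate it out. For $\omega=(z,y)$ and $V=V(\WW+\omega)$,
\begin{equation}\label{gauss}
\bar f_\theta(\omega)=\theta^{\ell/2}\,\E\Big[\Big\{\frac{\det V}{\det(I+\theta V)}\Big\}^{1/2}\exp\big\{-\tfrac12z'(I+\theta V)^{-1}z\big\}\Big].
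\end{equation}

\begin{lem}\label{onejump}
For $x\in\R^\ell$ let $\cD_\theta(x)=\theta^{-\ell/2}\E\bar f_\theta(xe_U)$. The first two derivatives of $\cD_\theta$ vanish at $0$. There is $c_1>0$ such that, for every $\varepsilon>0$ and all sufficiently small $\theta$,
\[
\cD_\theta(x)-\cD_\theta(0)\le\varepsilon\min(|x|^3,1)-c_11\{|x|>1\}\qquad\text{for all }x.
\]
\end{lem}

\begin{proof}
The function $\cD_\theta$ is even. Let $w$ be an independent scalar Wiener process. Then $W+sxw$ has the law of an invertible linear image of $W$, so $\E\bar f_\theta(sx[w])$ does not depend on $s$. Now $[w]=\int e_u\,dw(u)$ has the same second moments as $e_U$. Differentiating twice in $s$ at $0$ proves the first assertion.

Put $V_x=V(\WW+xe_U)$. The $j$th derivative of $(\det V)^{1/2}$ is at most $C(\det V)^{1/2}(\tr V^{-1})^{j/2}$. By \eqref{neg} and \eqref{gauss}, as $\theta\to0$, $\cD_\theta$ converges in $C^3$ on compact sets to
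\[
\cD_0(x)=e^{-|x|^2/2}\,\E(\det V_x)^{1/2}=:e^{-|x|^2/2}\mathcal M(|x|^2).
\]
We claim that $\mathcal M$ is concave. By rotation invariance, take $x=(\sqrt s,0,\dots,0)'$. Condition on $U$ and on the other coordinates of $W$. Then $(\det V_x)^{1/2}$ is a constant times $\|\mathcal G+\sqrt s\,b\|$, where $\mathcal G$ is centered Gaussian in $L^2$ and $b$ is fixed. For $\lambda>0$, $\E e^{-\lambda\|\mathcal G+\sqrt sb\|^2}$ has the form $c_2e^{-c_3s}$ with $c_2,c_3\ge0$, which is convex in $s$. The claim follows from the identity $\|y\|=c\int_0^\infty(1-e^{-\lambda\|y\|^2})\lambda^{-3/2}d\lambda$.

The second derivative of $\cD_0$ vanishes at 0, so $\mathcal M$ has slope $\mathcal M(0)/2$ there. Concavity gives
\[
\cD_0(x)\le\cD_0(0)\,(1+|x|^2/2)\,e^{-|x|^2/2}.
\]
The right side is at most $\cD_0(0)$, and at most $0.91\,\cD_0(0)$ when $|x|>1$. With $c_1=\cD_0(0)/20$, the $C^3$ convergence proves the lemma on any bounded set.

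For large $x$, put $s=\min(|x|^2,1/\theta)$. Since $\tr V_x\le2\|\bar W\|^2+|x|^2$, \eqref{gauss} gives
\[
\cD_\theta(x)\le(3s)^{\ell/2}e^{-s/8}+C\,\E\|\bar W\|^\ell1\{\|\bar W\|>|x|\}.
\]
This is below $\cD_0(0)/2$ when $|x|$ and $1/\theta$ are both large.
\end{proof}

We now show that the random walk in Proposition~\ref{loc} comes close to a Wiener process infinitely often, and that it then stays close.

\begin{proof}[Proof of Proposition~\ref{loc}]
\emph{Step 1: normalization.} We use a scatter functional of the type studied by Kent and Tyler (1991). Let
\[
\Omega(n)=\min_A\big\{n\E\log(1+|AX|^2)-2\log|\det A|\big\}.
\]
Fullness gives $\E\log(1+|AX|^2)\ge c\log(1+c\|A\|^2)$, so for large $n$ the minimum is attained at an invertible $A_n$. With $Z_n=A_nX$, the first-order condition reads
\begin{equation}\label{foc}
n\E\frac{Z_nZ_n'}{1+|Z_n|^2}=I .
\end{equation}
Define
\[
\mu_n=n\E\frac{Z_n}{1+|Z_n|^2},\qquad\eta_n=n\E\min(|Z_n|^3,1)\le2\ell,\qquad p_n=n\PP(|Z_n|>1).
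\]
Let $n>2\ell m$, $|v|=1$ and $w=(A_mA_n^{-1})'v$. By \eqref{foc} at $m$ and at $n$,
\[
n/m\le n\E\min\{(w'Z_n)^2,1\}\le2\ell\max(|w|^2,1).
\]
Hence $|A_nx|\le(2\ell m/n)^{1/2}|A_mx|$ for all $x$. This has two consequences. First, with $k_0=32\ell^3$,
\begin{equation}\label{rec}
\eta_n\le\tfrac12\eta_m+2k_0p_m\qquad(k_0m\le n\le2k_0m).
\end{equation}
Second, $\|A_n\|=O(n^{-1/2})$, so dominated convergence gives
\begin{equation}\label{ui}
\sqrt n\,\E\min(|Z_n|^3,|Z_n|)\to0 .
\end{equation}
As $\E Z_n=0$, \eqref{ui} implies $\mu_n=o(\sqrt n)$.

\emph{Step 2: $\liminf\eta_n=0$.} Put $s_n=|Z_n|^2/(1+|Z_n|^2)$. Then $n\E s_n=\ell$, and $n\E s_n^2\ge c\eta_n^2$ by the Cauchy--Schwarz inequality. Therefore
\[
\Omega(n)-\Omega(n-1)\ge\E\log(1+|Z_n|^2)\ge\E(s_n+s_n^2/2)\ge(\ell+c\eta_n^2)/n .
\]
The choice $A=n^{-1/p}I$ shows that $\Omega(n)\le C_p+(2\ell/p)\log n$ for every $p<2$. These two bounds force $\liminf\eta_n=0$.

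\emph{Step 3: an expansion.} We apply Lindeberg's replacement argument twice. For $x\in\R^\ell$ and $e$ equal to some $e_u$ or $e_{k,n}$, put
\[
\cR_{x,e}f(\omega)=f(\omega+xe)-f(\omega)-\frac{Df(\omega)(xe)+\frac12D^2f(\omega)(xe,xe)}{1+|x|^2}.
\]
Then $\|\cR_{x,e}f\|_j\le C\|f\|_{j+3}\min(|x|^3,1)$. Let $G_k$ be independent $\mathcal N(\mu_n/n,I/n)$ vectors. By \eqref{foc} and $\mu_n=o(\sqrt n)$, uniformly in $\omega$ and $e$,
\[
\E f(\omega+Z_ne)-\E f(\omega+G_ke)=\E\cR_{Z_n,e}f(\omega)+o(1/n)\|f\|_3 .
\]
Also $\Sigma_nG$ can be coupled with $\WW+\mu_n$ at mean distance $o(1)$. Let $\omega^k=\sum_{j<k}A_nX_je_{j,n}+\sum_{j>k}G_je_{j,n}$, independent of $Z_n$. Telescoping gives
\begin{equation}\label{tel}
\E f(A_n\Sigma_nX)=\bar f(\mu_n)+\sum_{k\le n}\E\cR_{Z_n,e_{k,n}}f(\omega^k)+o(1)\|f\|_3 .
\end{equation}
The same telescoping shows that $|\E f(\omega^k)-\bar f(\mu_n)|\le C\|f\|_3(\eta_n+o(1))$, uniformly in $k$. Apply this bound to the functions $\cR_{x,e}f$ in \eqref{tel}.

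Next, $\|e_{k,n}-e_u\|\le Cn^{-1/2}$ when $|u-k/n|\le1/n$, and $\cR_{x,e}f$ is Lipschitz in $e$ with constant $C\|f\|_3\min(|x|^3,|x|)$. By \eqref{ui}, the sum over $k$ can therefore be replaced by $n$ times an average over $U$. Finally, $A_n\omega_n=A_n\Sigma_nX+o_p(1)$. For fixed $f$ with $\|f\|_6<\infty$, we conclude that
\begin{equation}\label{exp}
\E f(A_n\omega_n)=\bar f(\mu_n)+n\E\cR_{Z_n,e_U}\bar f(\mu_n)+O(\|f\|_6\eta_n^2)+o(1).
\end{equation}

\emph{Step 4: small values of $\eta_n$ persist.} Fix $\theta$ as in Lemma~\ref{onejump} with $\varepsilon=c_1/(8k_0)$. Let $\eta>0$ be small, and consider those $n$ with $\eta_n\le\eta$. Apply \eqref{exp} to $f_\theta\chi_M$ and to $\chi_M$, with $M=\eta^{-1/4}$. Use \eqref{cut} and the bound $0\le f_\theta-f_\theta\chi_M\le1-\chi_M$. By hypothesis $\E f_\theta(A_n\omega_n)=\E f_\theta(\omega_n)\to\bar f_\theta(0)$, so
\begin{equation}\label{bal}
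\bar f_\theta(0)-\bar f_\theta(\mu_n)=n\E\cR_{Z_n,e_U}\bar f_\theta(\mu_n)+O(\eta^{5/4})+o(1).
\end{equation}
By \eqref{gauss}, the left side is at least $c\min(|\mu_n|^2,1)$. The right side is $O(\eta)+o(1)$. Hence $|\mu_n|\le C\sqrt\eta$ for large $n$, and replacing $\mu_n$ by 0 on the right costs $O(\eta^{3/2})$.

By Lemma~\ref{onejump}, $\E\cR_{x,e_U}\bar f_\theta(0)=\theta^{\ell/2}\{\cD_\theta(x)-\cD_\theta(0)\}$. Since the left side of \eqref{bal} is nonnegative, the lemma yields
\[
c_1p_n\le\varepsilon\eta+C\eta^{5/4}+o(1).
\]
So, for every sufficiently small $\eta$, all large $n$ with $\eta_n\le\eta$ satisfy $p_n\le\eta/(4k_0)$.

By \eqref{rec}, if $m$ is large and $\eta_m\le\eta$, then $\eta_n\le\eta$ for all $n\in[k_0m,2k_0m]$. Step 2 provides such an $m$. By induction, $\eta_n\le\eta$ on each interval $[k_0^jm,(2k_0)^jm]$, and these intervals cover all large $n$. As $\eta$ is arbitrary, $\eta_n\to0$ and $\mu_n\to0$. Applying \eqref{tel} to functions of $z$ alone gives $A_n\sum_{t\le n}X_t\Rightarrow\mathcal N(0,I)$.
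\end{proof}

\subsection{The linear regression model}

We first record a convergence criterion of a classical kind; see Krasulina (1969) for stochastic approximation with infinite variance.

\begin{lem}\label{conv}
Let Assumption~\ref{A}(i)--(iii) hold. Suppose that $Q$ is convex and that $\E|\nabla q(\beta,Y)-\nabla q(\beta^*,Y)|^2\le C(1+|\beta|^2)$ for all $\beta$. Then Assumption~\ref{A}(iv) holds if and only if $\E|\xi|^{1/a}<\infty$.
\end{lem}

\begin{proof}
Necessity is in Lemma~\ref{lin}. For sufficiency, split $\xi_t$ as in the proof of that lemma, at the level $x_t=t^a$. The moment condition makes $r_t=\gamma_t^2\E|\xi_t^{(1)}|^2+\gamma_t\E|\xi_t^{(2)}|$ summable. The function $\varphi(x)=(1+|x|^2)^{1/2}$ is 1-Lipschitz and satisfies $\varphi(x+y)\le\varphi(x)+(x'y+|y|^2/2)/\varphi(x)$. Hence
\[
\E\{\varphi(\Delta_t)\mid Y_1,\dots,Y_{t-1}\}\le(1+C\gamma_t^2)\varphi(\Delta_{t-1})-\gamma_t\frac{\Delta_{t-1}'\nabla Q(\beta_{t-1})}{\varphi(\Delta_{t-1})}+Cr_t .
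\]
By the almost supermartingale theorem of Robbins and Siegmund (1971), almost surely $\varphi(\Delta_t)$ converges and the subtracted terms are summable. By convexity and (ii), $(\beta-\beta^*)'\nabla Q(\beta)$ is bounded away from zero outside each neighborhood of $\beta^*$. Since $\sum\gamma_t=\infty$, we get $\Delta_t\to0$.
\end{proof}

Consider least squares in the model $y_t=x_t'\beta^*+\varepsilon_t$ with i.i.d.\ observations. Suppose that $x_t$ contains an intercept, that $\E|x_t|^4<\infty$, and that $H=\E x_tx_t'$ is positive definite. Let $\varepsilon_t$ be centered, nondegenerate and independent of $x_t$. We may take $Q(\beta)=\frac12(\beta-\beta^*)'H(\beta-\beta^*)$. Then $\xi_t=x_t\varepsilon_t$ and $\zeta=(H-x_tx_t')(\beta-\beta^*)$. By Lemma~\ref{conv}, SGD converges almost surely to $\beta^*$ exactly when $\E|\varepsilon_t|^{1/a}<\infty$. In that case Theorem~\ref{main} gives
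\[
\eqref{limit}\text{ holds for all }R\quad\Longleftrightarrow\quad\E\varepsilon_t^21\{|\varepsilon_t|\le x\}\text{ is slowly varying in }x .
\]
For necessity, note that $\varepsilon_t$ is a coordinate of $\xi_t$. For sufficiency, let $a_n$ be the norming constants of $\sum_{t\le n}\varepsilon_t$. Slow variation gives $n\E\min\{|\varepsilon_t/a_n|^3,|\varepsilon_t/a_n|\}\to0$. Truncating $\varepsilon_t$ at $a_n$ and applying Lyapunov's theorem then yields $a_n^{-1}\sum_{t\le n}\xi_t\Rightarrow\mathcal N(0,H)$.

For Student errors with $k>1/a$ degrees of freedom, the criterion holds exactly when $k\ge2$. At $k=2$ the variance is infinite, and yet the online algorithm and the critical values of Lee et al.\ (2022) apply unchanged. Finiteness of all moments below two is not enough. An error that takes the values $\pm e^{j^2}$ with probabilities proportional to $2^je^{-2j^2}$, $j\ge1$, lies in $L^{2-}$ and violates the criterion.

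\end{document}
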